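# Synthesis of the optimal clustering rule with error tolerance under Markov dependence of class numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper deals with the decision rule that minimizes the probability of more than $\delta_o$ classification errors in a sample of size $n$ whose class numbers form a Markov chain. The number of classes is fixed, and the class densities and the initial and transition probabilities are known and positive. For Gaussian classes with a common covariance matrix and affinely independent means, the optimal rule is computed exactly, for every $\delta_o$, in time that is polynomial in $n$ with probability tending to one. For arbitrary observations, the posterior probability of at most $\delta_o$ errors is maximized within a factor $1-\varepsilon$ in time $\mathrm{poly}(n)\exp(O(\lambda^2/\ln\lambda))$, where $\lambda=\ln(1/\varepsilon)$. Under the exponential time hypothesis the order $\lambda^2/\ln\lambda$ is optimal, even for a symmetric chain with two classes. For that chain the exact problem is NP-hard in the worst case already at $\delta_o=3$.

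**Keywords:** clustering, hidden Markov model, Bayesian decision rule, error tolerance, computational complexity.

## 1. Introduction. Mathematical model and the decision problem

Let $S=\{1,\dots,L\}$, $L\ge2$, be the set of class numbers. Let $x_1,\dots,x_n\in\mathbb R^N$, $n\ge2$, be observations with true classification vector $D^o=(d_1^o,\dots,d_n^o)\in S^n$. Given $D^o$, the observations are independent, and $x_t$ has a known positive density $q(\cdot;\theta^o_{d_t^o})$.

**MODEL 1.1** *The class numbers form a Markov chain with known distribution*
$$P(D)=\pi^o_{d_1}\prod_{t=1}^{n-1}p_{d_t,d_{t+1}},\qquad p=\min_{i,j}\{\pi_i^o,p_{ij}\}>0 .$$

Write $\|D-D'\|$ for the number of positions at which $D$ and $D'$ differ. Kharin and Zhuk (1995) proposed to judge a decision rule $\hat D$ by the risk
$$r(\delta_o)=P\{\|\hat D-D^o\|>\delta_o\},\qquad \delta_o\in\{0,\dots,n-1\}. \tag{1}$$
Put $b_t(i)=q(x_t;\theta_i^o)$ and $w(D)=P(D)\prod_tb_t(d_t)$. For $c\in S^n$ let
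$$B_c=\{D:\|D-c\|\le\delta_o\},\quad U_c=w(B_c),\quad \bar U_c=w(S^n\setminus B_c),\quad Y_c=\min\{U_c,\bar U_c\}.$$
The sum $U_c+\bar U_c$ does not depend on $c$, and the posterior risk of the decision $c$ is $\bar U_c/(U_c+\bar U_c)$. The optimal decision rule (ODR) is therefore
$$\hat D=\arg\max_{c\in S^n}U_c . \tag{2}$$

Kharin and Zhuk solved (2) by dynamic programming for $\delta_o=0$, where it is the problem of Viterbi (1967). For $\delta_o>0$ the criterion is no longer additive along the chain.

The efficient rules studied since then minimize other risks, which are additive: the mean number of errors (see Gassiat et al. 2023), or combinations of local and path criteria (Yau and Holmes 2013, Lember and Koloydenko 2014). The closest work is that of Brown and Truszkowski (2010). They computed the probability of a given ball of labellings for several distances, and observed that maximizing it is NP-hard when several states share a label. Nánási et al. (2012) proved hardness of related problems and asked for approximation algorithms with provable bounds. To our knowledge, neither a polynomial algorithm nor an approximation scheme has been published for (2) with $\delta_o>0$.

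We prove three results for Model 1.1 with fixed $L$ and $p$.

1. For all observations and all $\delta_o$, the maximum in (2) is attained within a factor $1-\varepsilon$ in time $\mathrm{poly}(n)\exp(O(\lambda^2/\ln\lambda))$, $\lambda=\ln(1/\varepsilon)$ (Theorem 3.1).
2. Suppose the log-likelihood ratios of an observation have a bounded joint density and all exponential moments. Then the exact ODR is found for all $\delta_o$ in polynomial time with high probability (Theorem 4.1). This covers the Fisher model with affinely independent means.
3. In the worst case the exact problem is NP-hard. Under the exponential time hypothesis, the exponent in the first result cannot be replaced by $o(\lambda^2/\ln\lambda)$ (Theorem 5.1).

The degrees of the polynomials are large, and practical efficiency is not claimed.

Several tools are borrowed.

- Trimming the states of a dynamic program goes back to Ibarra and Kim (1975).
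- Sums of independent indicators are described by a few moments in Daskalakis and Papadimitriou (2015). De (2018) uses such descriptions in stochastic optimization.
- Approximating logarithms of generating functions in zero-free regions is the method of Barvinok (2016). Lemma 2.3 is an elementary instance of contraction of complex cones (Rugh 2010).
- The exchange in Lemma 2.2 is a canonical path argument (Jerrum and Sinclair 1989).
- The passage from approximate to exact solutions through the gap between the two best ones follows Beier and Vöcking (2006). Their gap estimate concerns linear objectives. For the objective (2) we obtain one from the argument by which Chow (1961) characterized threshold functions.

Below, $C$ and $R_0$ denote sufficiently large constants that depend only on $L$ and $p$, and $C$ may change from line to line. In Sections 2–5 the constants in $O(\cdot)$ are absolute. The input consists of $\delta_o$ and the numbers $b_t(i)$, and we count arithmetic operations and comparisons. For rational data, all numbers that occur have length polynomial in the input length and in the stated number of operations.

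## 2. The distribution of the number of errors

We shall often use the following fact. If all class numbers except $d_t$ are fixed, the factor of $P(D)$ that depends on $d_t$ lies in $[p^2,1]$.

Call $c$ *admissible* if $b_t(c_t)\ge p^2\max_ib_t(i)$ for every $t$.

**LEMMA 2.1** *Replacing an inadmissible coordinate $c_t$ by a maximizer $j$ of $b_t(\cdot)$ does not decrease $U_c$. In particular, (2) has an admissible solution.*

**Proof.** The change in $U_c$ is the sum of the differences $w(\dots,j,\dots)-w(\dots,c_t,\dots)$ over all values of the other coordinates that contain exactly $\delta_o$ errors. Each difference is nonnegative by the fact above. ■

Let $a_t\in(0,1]$ be the ratio of the second largest of the numbers $b_t(i)$ to the largest, and let $a=\min_ta_t$. Call the position $t$ *free* if $a_t\ge p^2$, and let $m$ be the number of free positions. Admissible vectors differ only at free positions. They satisfy
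$$a_t\le\sum_{i\ne c_t}\frac{b_t(i)}{b_t(c_t)}\le Lp^{-4}a_t . \tag{3}$$
Indeed, if $c_t$ maximizes $b_t$, the sum lies in $[a_t,La_t]$. Otherwise $a_t\ge p^2$ and the sum lies in $[1,Lp^{-2}]$.

Introduce the generating polynomial
$$G_c(\zeta)=\sum_Dw(D)\zeta^{\|D-c\|}=\sum_{k=0}^ng_k(c)\zeta^k .$$
It is computed by the recursion
$$F_0=\pi^o,\qquad F_t(j)=\sum_iF_{t-1}(i)\,e_t(i;\zeta)\,p_{ij},\qquad G_c(\zeta)=\sum_jF_n(j), \tag{4}$$
where $e_t(c_t;\zeta)=b_t(c_t)$ and $e_t(i;\zeta)=\zeta b_t(i)$ for $i\neq c_t$. Thus any single value $U_c$ is found in $O(n^2L^2)$ operations.

For $z>0$ put
$$P_{c,z}(D)=\frac{w(D)z^{\|D-c\|}}{G_c(z)},\qquad v_t=\min\{za_t,(za_t)^{-1}\},\qquad V=V(z)=\sum_tv_t .$$
Let $k_z$ be the number of positions with $za_t>1$, and write $\nu=\|D-c\|$.

**LEMMA 2.2** *Let $c$ be admissible and $z>0$. Then, under $P_{c,z}$:*

*(a) $E|\nu-k_z|\le CV$;*

*(b) $|G_c(ze^{\mathrm i\vartheta})|\le G_c(z)\exp(-V\vartheta^2/C)$ for $|\vartheta|\le\pi$;*

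*(c) if the events $\{\nu\le\delta_o\}$ and $\{\nu>\delta_o\}$ both have probability at least $1/4$, then $P_{c,z}\{\nu=k\}\ge1/(C(1+V))$ for $k=\delta_o$ and $k=\delta_o+1$.*

*Moreover, every $c\in S^n$ satisfies*
$$g_{\delta_o}(c)\ge Y_c/(Cn). \tag{5}$$

**Proof.** Let $I_t$ be the indicator of $d_t\ne c_t$. By (3), the conditional odds of $I_t=1$, given the other class numbers, lie between $za_t/C$ and $Cza_t$. Hence $I_t$ differs from the indicator of $za_t>1$ with probability at most $Cv_t$. This gives (a).

Also, the conditional variance $\sigma_t^2$ of $I_t$ is at least $v_t/C$. The positions of one parity carry at least half of $V$. Given the class numbers of the other parity, their indicators are independent. The squared moduli of their characteristic functions are $1-2\sigma_t^2(1-\cos\vartheta)$. This gives (b).

For (c), draw $D$ and $D'$ independently, and let $\mathcal E$ be the set of positions at which their error indicators differ. Then $E|\mathcal E|\le CV$. So with probability at least $1/32$,
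$$\nu(D)\le\delta_o<\nu(D'),\qquad |\mathcal E|\le32CV .$$
Exchange the first $t$ coordinates of $D$ and $D'$. As $t$ runs through $\{0\}\cup\mathcal E$, the error count of the first vector moves from $\nu(D)$ to $\nu(D')$ in unit steps. Hence it takes the value $k$.

For fixed $t$ the exchange is an involution. It preserves $\mathcal E$ and changes the probability of the pair by a factor of at most $p^{-2}$. Therefore
$$1/32\le p^{-2}(1+32CV)P_{c,z}\{\nu=k\}.$$

The same exchange with $z=1$, for any $c$ and with no restriction on $\mathcal E$, gives
$$U_c\bar U_c\le p^{-2}(n+1)g_{\delta_o}(c)(U_c+\bar U_c).$$
This implies (5). ■

**LEMMA 2.3** *There is $\rho=\rho(L,p)\in(0,1/2)$ with the following property. Let $c,c'$ be admissible, let $z>0$, and make any one of the substitutions*
$$\zeta=z(1+\rho u),\qquad \zeta=\rho u,\qquad \zeta=1/(\rho au). \tag{6}$$
*Then $G_{c'}(\zeta)/G_c(\zeta)=e^{H(u)}$, where $H$ is holomorphic in $|u|<1$, real when $\zeta>0$, and satisfies $|\operatorname{Im}H|\le2m$.*

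**Proof.** Put $\omega=1$ for the first two substitutions and $\omega=\zeta/|\zeta|$ for the third. For every admissible $c_t$,
$$\|e_t(\cdot;\zeta)-\omega e_t(\cdot;|\zeta|)\|_1\le C\rho\,\|e_t(\cdot;|\zeta|)\|_1 . \tag{7}$$
For the first substitution this holds because $|\zeta-|\zeta||\le4\rho|\zeta|$. For the other two it follows from (3).

Call a complex vector *good* if its coordinates are $\Gamma y_ie^{\mathrm i\vartheta_i}$, with $\Gamma\ne0$, $y_i\in[p/2,1]$ and $|\vartheta_i|\le p/2$. The vector $F_0$ is good. We show that a step of (4) preserves goodness.

First replace $e_t(\cdot;\zeta)$ by $\omega e_t(\cdot;|\zeta|)$. Up to the factor $\omega\Gamma$, the new coordinates are
$$Z_j=\sum_is_ie^{\mathrm i\vartheta_i}p_{ij},\qquad s_i=y_ie_t(i;|\zeta|)\ge0 .$$
With $s=\sum_is_i$ we have $p\cos(p/2)\,s\le|Z_j|\le s$.

The number $\tan\arg Z_j$ is an average of the numbers $\tan\vartheta_i$, with weights proportional to $s_ip_{ij}\cos\vartheta_i$. These weights dominate $p$ times a probability vector that does not depend on $j$. Since $p\le1/2$, the arguments of the $Z_j$ lie in an interval of length at most
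$$(1-p)\,2\tan(p/2)\le p-p^2/2 .$$
By (7), undoing the replacement changes each $Z_j$ by at most $C\rho s$. So the new vector is good if $\rho$ is small.

The argument used only $p\le p_{ij}\le1$. It therefore applies also to the backward recursion, which starts from the vector of ones.

Suppose that $c$ and $c'$ differ only at $t$. Then
$$G_c(\zeta)=\sum_iF_{t-1}(i)\,e_t(i;\zeta)\,F'_t(i),$$
where $F'_t$ is the backward vector. The vectors $F_{t-1}$ and $F'_t$ are good, with factors $\Gamma$ and $\Gamma'$, and they are the same for $c'$. By (7), both $G_c/(\omega\Gamma\Gamma')$ and $G_{c'}/(\omega\Gamma\Gamma')$ are nonzero, and their arguments have modulus at most $p+C\rho<\pi/4$. So $G_{c'}/G_c$ has positive real part. For the third substitution this holds at $u=0$ too, since $g_n(c)$ and $g_n(c')$ are positive.

In general, pass from $c$ to $c'$ by at most $m$ single changes and add the principal logarithms of the ratios. ■

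## 3. Synthesis of the decision rule for arbitrary observations

We first show that a few values of $G_c$ at positive points determine the distribution of $\nu$ under $P_{c,z}$ with high accuracy. A dynamic program can then keep track of these values.

Let $R\ge R_0$ and $J\ge17$ be integers. Call $(z,R,J)$ *regular* if $m+V(z)\le R^{15}$ and at least one of the following holds:
$$V(z)\ge JR^3,\qquad z\le1/R,\qquad za\ge R . \tag{8}$$
Put
$$K=10J,\qquad \eta=R^{-24J},\qquad z_l=z\Big(1+\frac l{KR}\Big),\quad l=0,\dots,K-1 .$$

**LEMMA 3.1** *Let $(z,R,J)$ be regular, and let the admissible vectors $c,c'$ satisfy*
$$|\ln G_{c'}(z_l)-\ln G_c(z_l)|\le\eta,\qquad l=0,\dots,K-1 . \tag{9}$$
*Then*
$$\sum_k|g_k(c)-g_k(c')|z^k\le R^{-J}G_c(z). \tag{10}$$

**Proof.** We first prove that
$$|G_{c'}(\zeta)-G_c(\zeta)|\le R^{-3J}G_c(z)\qquad\text{for }\zeta=ze^{\mathrm i\vartheta},\ |\vartheta|\le\pi. \tag{11}$$
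In the first case of (8), Lemma 2.2(b) bounds the left side by $3e^{-JR/C}G_c(z)$ when $|\vartheta|>1/R$. So in that case only the arc $|\vartheta|\le1/R$ remains. In the other two cases we treat the whole circle.

Use the substitution in (6) that corresponds to the case in (8), and put respectively
$$\varrho=1/(\rho R),\qquad \varrho=2z/\rho,\qquad \varrho=1/(\rho az).$$
In each case $\varrho\le2/(\rho R)$. The images $u$ of the points under consideration, and the images $u_l$ of the nodes $z_l$, lie in the disc $|u|\le\varrho$. Moreover,
$$|u_l-u_{l'}|\ge|l-l'|\varrho/(4KR).$$

Let $H$ be given by Lemma 2.3, and let $\Pi$ be its interpolation polynomial at the points $u_l$. By (9), $|H(u_l)|\le\eta$. For $|u|\le\varrho$, Lagrange's formula gives
$$|\Pi(u)|\le\eta\sum_{l=0}^{K-1}\frac{(8KR)^{K-1}}{l!\,(K-1-l)!}\le\eta(16eR)^K\le\eta R^{2K}=R^{-4J}.$$
The Borel–Carathéodory inequality gives $|H(u)-H(0)|\le8m$ for $|u|\le1/2$. Hence $|H|\le16m+1$ on that disc. For $|u|\le\varrho$, Hermite's remainder formula then gives
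$$|H(u)-\Pi(u)|=\Big|\frac1{2\pi}\oint_{|\xi|=1/2}\frac{H(\xi)}{\xi-u}\prod_l\frac{u-u_l}{\xi-u_l}\,d\xi\Big|\le2(16m+1)(8\varrho)^K\le R^{16-K/2}\le R^{-4J}.$$
Thus $|H(u)|\le2R^{-4J}$. Since $|G_c(\zeta)|\le G_c(z)$, we obtain (11).

By Cauchy's inequality and (11), each term of the sum in (10) is at most $R^{-3J}G_c(z)$. Use this bound for $|k-k_z|\le R^{2J-1}$. For the other $k$, apply Lemma 2.2(a) and Markov's inequality to both $c$ and $c'$. The sum is at most
$$(3R^{-J-1}+CR^{16-2J})G_c(z)\le R^{-J}G_c(z).\qquad ■$$

**LEMMA 3.2** *Let $(z,R,J)$ be regular, and let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$ be a nonempty set of admissible vectors. In $nR^{O(LJ^2)}$ operations one can construct a list of $R^{O(LJ^2)}$ vectors from $\mathcal C$ such that each $c\in\mathcal C$ satisfies (9) with some listed $c'$.*

**Proof.** We may assume $m\ge1$. Attach to a prefix $(c_1,\dots,c_t)$ the $KL$ positive numbers $F_t(j)$ obtained from (4) at $\zeta=z_0,\dots,z_{K-1}$.

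Changing one coordinate of the prefix from one admissible value to another changes each of these numbers by a factor of at most $p^{-4}$. To see this, interchange the two values at that position in the sum over class numbers that defines $F_t(j)$. Consequently each attached number varies over all prefixes by a factor of at most $p^{-4m}$.

Build the list from left to right, extending every stored prefix by every element of $\mathcal C_t$. After each free position, divide the range of each attached number into intervals whose endpoints have ratio $1+\eta/m$. Keep one prefix in each nonempty product of intervals. At most $(Cm^2/\eta)^{KL}=R^{O(LJ^2)}$ prefixes remain.

For a fixed continuation, $G_c(z_l)$ is a linear form in $F_t$ with positive coefficients. So replacing a prefix by its representative changes $G_c(z_l)$ by a factor of at most $1+\eta/m$. There are at most $m$ replacements, which proves (9). ■

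**THEOREM 3.1** *Under Model 1.1 the following statements hold for every $\delta_o$.*

*(a) Let $0<\varepsilon\le1/10$ and $\lambda=\ln(1/\varepsilon)$. For arbitrary observations, a vector $\hat c$ with $U_{\hat c}\ge(1-\varepsilon)\max_cU_c$ can be found in*
$$C\,n^{O(L)}\exp\big(O(L\lambda^2/\ln\lambda)\big)$$
*operations. The risk (1) of the resulting rule exceeds the optimal risk by at most $\varepsilon$.*

*(b) Let $A\ge1$, $n\ge n_0(A,L,p)$ and $a\ge n^{-1/4}$. Let $c$ maximize $U$ over a product set $\mathcal C$ of admissible vectors. Then a vector $\hat c\in\mathcal C$ with*
$$U_c-U_{\hat c}\le n^{-A}Y_c$$
*can be found in $n^{O(LA^2)}$ operations.*

Part (b) controls the relative error of both the posterior risk and its complement, even when one of them is exponentially small.

**Proof.** In (a), let $\mathcal C$ be the set of all admissible vectors, which suffices by Lemma 2.1, and let $c$ maximize $U$ over $\mathcal C$. In (b), put $\varepsilon=n^{-A}$. For a given $R$, let $J\ge17$ be the least integer with $R^{17-J}\le\varepsilon$.

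*1) Choice of $z$.* The odds
$$\Omega(z)=P_{c,z}\{\nu\le\delta_o\}/P_{c,z}\{\nu>\delta_o\}$$
decrease from $\infty$ to $0$. At neighbouring points of the grid $\{(1+1/n)^j:j\in\mathbb Z\}$ they differ by a factor less than $e$. Let $z^*$ be the largest grid point with $\Omega(z^*)\ge1$. Then $\Omega(z^*)<e$, so Lemma 2.2(c) applies at $z^*$. Also
$$1/4\le P_{c,z^*}\{\nu\ge1\}\le Cnz^*,\qquad 1/2\le P_{c,z^*}\{\nu<n\}\le Cn/(az^*).$$
Thus $1/(Cn)\le z^*\le Cn/a$.

Suppose that $(z^*,R,J)$ is regular, and let $c'$ represent $c$ in the list of Lemma 3.2. If $z^*\le1$, then (10) and Lemma 2.2(c) give
$$|U_c-U_{c'}|\le(z^*)^{-\delta_o}R^{-J}G_c(z^*)\le CR^{15-J}g_{\delta_o}(c)\le CR^{15-J}U_c ,$$
and $U_c/\bar U_c=\Omega(1)<e$. If $z^*>1$, they give
$$|\bar U_c-\bar U_{c'}|\le(z^*)^{-\delta_o-1}R^{-J}G_c(z^*)\le CR^{15-J}g_{\delta_o+1}(c)\le CR^{15-J}\bar U_c ,$$
and $\bar U_c\le U_c$. In both cases
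$$U_c-U_{c'}\le\varepsilon Y_c . \tag{12}$$
The point $z^*$ is unknown. The algorithm therefore builds a list for each grid point in a range specified below, evaluates $U$ on all listed vectors, and returns the best one.

*2) Proof of (a).* If $m<\max\{R_0^{15},\lambda^{3/2}\}$, examine all admissible vectors. There are at most $L^m$ of them, which is within the stated bound.

Otherwise use the grid points of $[1/(Cn),1]$, with $R=\lceil(m+V(z))^{1/15}\rceil$. All these triples are regular. Indeed, suppose that $z>1/R$. Each free position then has $v_t\ge p^2/R$, so $m\le CRV$ and $V\ge R^{14}/C$. On the other hand $J\le18+\lambda\le18+R^{10}$. Hence $V\ge JR^3$.

If $z^*\le1$, the required accuracy follows from (12). If $z^*>1$, then $U_c\ge G_c(1)/2$, and (10) at $z=1$ gives $U_c-U_{c'}\le2R^{-J}U_c\le\varepsilon U_c$.

The bound on the number of operations follows from
$$J^2\ln R=O(\ln R+\lambda^2/\ln R),\qquad \tfrac1{10}\ln\lambda\le\ln R=O(\ln n).$$
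Averaging over the observations gives the statement about the risk.

*3) Proof of (b).* Use the grid points of $[1/(Cn),Cn/a]$, with $R=\lceil(2n)^{1/15}\rceil$. Then $J\le18+15A$. If the last two conditions in (8) both fail, then $v_t\ge n^{-1/4}/R$ for every $t$. In that case $V\ge n^{3/4}/R\ge JR^3$ for large $n$. So all the triples are regular, and (12) applies. ■

## 4. The case of random observations

Now let the observations be generated by the class densities. Define
$$h(x)=\big(\ln q(x;\theta_i^o)-\ln q(x;\theta_L^o)\big)_{i<L}\in\mathbb R^{L-1}.$$

**THEOREM 4.1** *Under Model 1.1, suppose that an observation $x$ from any class satisfies the conditions:*

*$C_1$) $h(x)$ has a bounded density in $\mathbb R^{L-1}$;*

*$C_2$) $Ee^{s|h(x)|}<\infty$ for all $s>0$.*

*Then for every $A\ge1$ there is an algorithm that always returns an exact solution of (2) and has the following property. For all sufficiently large $n$ and every fixed $D^o\in S^n$, with probability at least $1-n^{-A}$ it stops within $n^{O(LA^2)}$ operations, simultaneously for all $\delta_o$.*

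**Proof.** Normalize $b_t(L)=1$. Let $\mathcal B$ be the event that all $b_t(i)$ lie in $[n^{-1/8},n^{1/8}]$. By $C_2$, its complement has probability at most $n^{-A-1}$ for large $n$. On $\mathcal B$ we have $a\ge n^{-1/4}$.

Put $\varepsilon=n^{-A-18}$ and $\gamma=4\varepsilon$. Let $c$ be a solution of (2), and put $Y=Y_c$. This number does not depend on the choice of solution. We say that there is a *near tie* if
$$U_c-U_{c'}\le\gamma Y\qquad\text{for some }c'\ne c . \tag{13}$$
The first three steps show that near ties are improbable.

*1) Distinct balls have a symmetric difference of substantial weight.* Let $\|D-c\|=\delta_o$. We can move $D$ into $B_c\triangle B_{c'}$ by changing at most two coordinates.

- If $\|D-c'\|>\delta_o$, no change is needed.
- If $\|D-c'\|<\delta_o$, change a coordinate at which $D$ agrees with $c$. One exists because $\delta_o<n$.
- If $\|D-c'\|=\delta_o$, take $t$ with $c_t\ne c_t'$. This case is symmetric in $c$ and $c'$, so assume $d_t\neq c'_t$ and replace $d_t$ by $c'_t$. The new vector either lies in $B_{c'}\setminus B_c$ or falls under the preceding case.

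On $\mathcal B$, one change alters the weight by a factor of at most $p^{-2}n^{1/4}$. Each vector is obtained from at most $(nL)^2$ vectors $D$. By (5), for large $n$,
$$w(B_c\triangle B_{c'})\ge n^{-4}Y. \tag{14}$$

*2) At a near tie the gradients differ.* The function $\ell(D)=\|D-c'\|-\|D-c\|$ is at least $1$ on $B_c\setminus B_{c'}$ and at most $-1$ on $B_{c'}\setminus B_c$. It can be written as
$$\ell(D)=\ell_0+\sum_{t}\sum_{i<L}\ell_{ti}\mathbf 1\{d_t=i\},\qquad|\ell_0|\le n,\quad|\ell_{ti}|\le2 .$$
Therefore
$$w(B_c\triangle B_{c'})\le\sum_{B_c}w\ell-\sum_{B_{c'}}w\ell=\ell_0(U_c-U_{c'})+\sum_t\sum_{i<L}\ell_{ti}\,b_t(i)\frac{\partial(U_c-U_{c'})}{\partial b_t(i)} .$$
On $\mathcal B$, relations (13) and (14) now imply, for large $n$, that some $t$ and some $i<L$ satisfy
$$\Big|\frac{\partial(U_c-U_{c'})}{\partial b_t(i)}\Big|\ge\tau Y,\qquad\tau=n^{-6}. \tag{15}$$

*3) Such points form a small set.* Fix all inputs except $b=b_t(i)$. Every $U_c$ and every $\bar U_c$ is an affine function of $b$ with nonnegative coefficients. So $M(b)=\max_cU_c$ is convex, $\bar M(b)=\min_c\bar U_c$ is concave, and $M+\bar M$ is affine. We have $Y(b)=\min\{M(b),\bar M(b)\}$, and $Y(b)\ge Y(1)/n$ for $b\ge1/n$.

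The derivative $M'$ increases by at most $nY(1)$ on $[1/n,n]$. If $Y(1)=M(1)$, this holds because the slopes of all $U_c$ lie in $[0,Y(1)]$. If $Y(1)=\bar M(1)$, it holds because $\bar M$ is positive, nondecreasing and concave, so that
$$0\le\bar M'\le n\bar M(1/n)\le nY(1)$$
on this interval.

Suppose that (13) and (15) hold at a point $b\in[n^{-1/8},n^{1/8}]$. Put $s=2\gamma/\tau$, so that $[b-s,b+s]\subset[1/n,n]$. The line $U_c$ supports $M$ at $b$. At one of the points $b\pm s$ the line $U_{c'}$, and hence $M$, exceeds it by at least
$$(s\tau-\gamma)Y(b)=s\tau Y(b)/2 .$$
By convexity,
$$M'(b+s)-M'(b-s)\ge\tau Y(1)/(2n).$$
The left side is nonnegative for all $b$, and its integral over $[n^{-1/8},n^{1/8}]$ is at most $2snY(1)$. So the points in question have Lebesgue measure at most $4sn^2/\tau=8\gamma n^{14}$.

Given $D^o$, the vectors $h(x_t)$ are independent. By $C_1$, their densities are bounded by some $\varphi_0$. Pass to the variable $\ln b$ and integrate over the other coordinates of $h(x_t)$. For given $t$, $i$ and $\delta_o$, the probability that $\mathcal B$, (13) and (15) hold together is at most
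$$8\varphi_0(\ln n)^{L-2}n^{1/8}\gamma n^{14}.$$
Sum over $t$, $i$ and $\delta_o$. For large $n$, the probability of $\mathcal B$ together with a near tie at some $\delta_o$ is at most $\gamma n^{17}=4n^{-A-1}$.

*4) The algorithm.* If $\mathcal B$ fails, or if $n$ is too small for Theorem 3.1(b), use exhaustive search. Otherwise apply Theorem 3.1(b) with accuracy $\varepsilon$ to the set of all admissible vectors, obtaining $\hat c$. For each $t$ apply it again to the admissible vectors whose $t$-th coordinate differs from $\hat c_t$, if there are any, obtaining $\hat c^{\,t}$. Return $\hat c$ if
$$U_{\hat c^{\,t}}+2\varepsilon Y_{\hat c^{\,t}}\le U_{\hat c}\qquad\text{for all these }t. \tag{16}$$
If (16) fails, use exhaustive search.

For any two vectors, the difference of their values of $Y$ is at most the difference of their values of $U$ in modulus. Hence the left side of (16) bounds from above the maximum of $U$ over the $t$-th restricted set. By Lemma 2.1, the answer is always optimal.

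Suppose that $\mathcal B$ holds and there is no near tie. Then $\hat c=c$, and $\Delta_t=U_c-U_{\hat c^{\,t}}>4\varepsilon Y$. Therefore
$$2\varepsilon Y_{\hat c^{\,t}}\le2\varepsilon(Y+\Delta_t)\le\Delta_t ,$$
so (16) holds. For large $n$, exhaustive search is thus needed with probability at most $5n^{-A-1}\le n^{-A}$. ■

**COROLLARY 4.1** *Consider the Fisher model, in which the classes are Gaussian with means $\mu_1,\dots,\mu_L$ and a common nonsingular covariance matrix $\Sigma$. If the means are affinely independent, the conclusion of Theorem 4.1 holds. In particular, it holds for any two distinct classes and for any set of distinct classes that are equidistant in the Mahalanobis metric.*

**Proof.** The coordinates of $h(x)$ are $(\mu_i-\mu_L)^T\Sigma^{-1}x+\mathrm{const}$. So $h(x)$ is a nondegenerate Gaussian vector. Distinct equidistant means form a regular simplex and are affinely independent. ■

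If the means are affinely dependent, $C_2$ still holds, so Theorem 3.1(b) applies with high probability. We do not claim exactness in that case.

## 5. The case of least favourable observations

Consider the symmetric two-class model
$$L=2,\qquad\pi_1^o=\pi_2^o=\tfrac12,\qquad(p_{ij})=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}. \tag{17}$$
The inputs $b_t(i)$ are now positive rational numbers, and time is measured in bit operations. Only the ratios $b_t(1)/b_t(2)$ matter. In the Fisher model with two distinct classes, every positive ratio is produced by some observation.

The exponential time hypothesis (ETH) says that 3-SAT cannot be solved in time subexponential in the number of variables. By Impagliazzo et al. (2001), it implies that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$.

**THEOREM 5.1** *For the model (17):*

*(a) problem (2) with $\delta_o=3$ is NP-hard;*

*(b) under ETH, no algorithm finds, for all inputs, all $\delta_o$ and all $\varepsilon$, a vector $\hat c$ with $U_{\hat c}\ge(1-\varepsilon)\max_cU_c$ in time*
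$$\mathrm{poly}(\text{input length})\cdot\exp\big(o(\lambda^2/\ln\lambda)\big),\qquad\lambda=\ln(1/\varepsilon).$$

In particular, under ETH there is no fully polynomial approximation scheme.

**Proof.** *1) A problem about signs.* Take a formula with $s$ clauses. Introduce a sign $\sigma_*$, one sign for each variable, and two further signs $\tau_1,\tau_2$ for each clause. If the literals of a clause have signs $l_1,l_2,l_3$, impose the equation
$$l_1+l_2+l_3+\tau_1+\tau_2-\sigma_*=0 .$$
Reversing all signs if necessary, we may take $\sigma_*=1$. So the system is solvable exactly when the formula is satisfiable.

Let $1\le K\le s$. Divide the equations into $K$ groups of size at most $\lceil s/K\rceil$, and add the equations of each group with weights $1,7,7^2,\dots$. Each left side has modulus at most 6, so the solutions are unchanged. We obtain the problem
$$\sum_{j=1}^m\sigma_jv_j=0,\qquad\sigma\in\{-1,1\}^m, \tag{18}$$
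where $m=O(s)$ and the vectors $v_j\in\mathbb Z^K$ have entries of modulus at most $W=7^{\lceil s/K\rceil}$. Adding a zero vector if necessary, we take $m$ even. Put $\delta=\delta_o=2K+1$.

*2) One block of observations.* Let $y=1/20$, and let $\xi\in\mathbb R^\delta$ satisfy $|\xi_k|\le1/40$. A block has positions $-\delta-1,\dots,\delta+1$, with
$$b_{-k}=(1,\,y+\xi_k),\qquad b_k=(y-\xi_k,\,1)\qquad(1\le k\le\delta),$$
$$b_0=(1,1),\qquad b_{-\delta-1}=(1,0),\qquad b_{\delta+1}=(0,1).$$
The zeros make consecutive blocks independent. We replace them by positive numbers in step 4.

Since $p=1/3$, an admissible vector has class 1 at the negative positions and class 2 at the positive ones. Only position 0 is free. Let $g(\zeta;\xi)$ be the generating polynomial of the block when $c_0=1$. Reflecting the block and interchanging the classes shows that the polynomial for $c_0=2$ is $g(\zeta;-\xi)$.

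Put $T(u)=(1+2u)/(2+u)$. For parameters $y_1,\dots,y_\delta$ define
$$f_{\delta+1}=\tfrac12,\qquad f_k=T(\zeta y_kf_{k+1}),\qquad k=\delta,\dots,1 .$$
By (4), the two halves of the block give the values $d_0=2$ and $d_0=1$ weights in the ratio $\chi=f_1(y+\xi)/f_1(y-\xi)$. Hence
$$\frac{g(\zeta;\xi)}{g(\zeta;-\xi)}=\frac{1+\zeta\chi}{\zeta+\chi}.$$
Differentiate the logarithm at $\xi=0$. The series $\psi_k=\partial\ln g/\partial\xi_k|_{\xi=0}$ equals
$$\psi_k=-\frac{1-\zeta}{1+\zeta}\,\zeta^ky^{k-1}\frac{f_{k+1}}{f_1}\prod_{l=1}^kT'(\zeta yf_{l+1})=-\Big(\frac34\Big)^ky^{k-1}\zeta^k\phi_k(\zeta),\qquad\phi_k(0)=1 . \tag{19}$$
Thus, modulo $\zeta^{\delta+1}$, the series $\psi_1,\dots,\psi_\delta$ form a triangular basis of the power series without constant term.

*3) Choice of the blocks.* We use $m$ blocks, so $n=m(2\delta+3)$. Define the series with rational coefficients
$$H(\zeta)=\big(g(\zeta;0)/g(0;0)\big)^{m/2}(1-\zeta)^{-1/2}.$$
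Write $[\zeta^\delta]$ for the coefficient of $\zeta^\delta$, and put
$$Q_j(\zeta)=\sum_{k=1}^Kv_{jk}(\zeta^k-\zeta^{\delta-k})+\kappa_j\zeta^\delta ,$$
where $\kappa_j$ is determined by $[\zeta^\delta](Q_jH)=0$. Since $Q_j$ has no constant term,
$$[\zeta^\delta]\Big(\sum_j\sigma_jQ_j\Big)^2=-2\Big|\sum_j\sigma_jv_j\Big|^2. \tag{20}$$
By (19), there is a rational vector $\xi^j$, computable in polynomial time, such that
$$\sum_k\xi^j_k\psi_k\equiv Q_j/H\pmod{\zeta^{\delta+1}}. \tag{21}$$

We bound its size. The map $T$ preserves the unit disc, so $|f_l|\le1$ for $|\zeta|\le1/2$. Hence $\phi_k$ is a product of $k+3$ factors of the form $1+O(|\zeta|)$. Each error multiplies the weight of a configuration by at most 4, so
$$|g(\zeta;0)/g(0;0)-1|\le(1+4|\zeta|)^{2\delta+3}-1 .$$
It follows that $\phi_k$, $H$ and $1/H$ are bounded by 2 on a disc $|\zeta|\le1/(Cn)$. Their coefficients of order $l$ are therefore at most $(Cn)^l$ in modulus.

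Suppose a unit triangular matrix has entries at most $\Gamma^l$ in modulus at distance $l$ from the diagonal. Then the corresponding entries of its inverse are at most $(2\Gamma)^l$ in modulus. Applying this to (21), we get
$$\Xi=\max_{j,k}|\xi_k^j|\le Wn^{O(\delta)},\qquad 1\le U_0=[\zeta^\delta]H^2\le n^{O(\delta)}. \tag{22}$$

*4) The objective function.* Give block $j$ the parameter $\eta\xi^j$, where $\eta>0$ is small. Admissible vectors correspond to sign vectors $\sigma$. After a normalization that does not depend on $\sigma$,
$$U_\sigma=[\zeta^\delta]\,\frac1{1-\zeta}\prod_{j=1}^m\frac{g(\zeta;\eta\sigma_j\xi^j)}{g(0;0)} .$$
Expand in powers of $\eta$. The constant term is $U_0$. By (21), the coefficient of $\eta$ is
$$\sum_j\sigma_j[\zeta^\delta](Q_jH)=0 .$$
In the coefficient of $\eta^2$, the terms coming from a single block do not depend on $\sigma$, because $\sigma_j^2=1$. So this coefficient is a constant plus one half of (20).

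It remains to bound the higher terms. Each configuration in the ball has at most $\delta$ errors. Its weight is its weight at $\eta=0$ multiplied by at most $\delta$ factors $1\pm20\eta\xi_k^j$. If $20\delta\eta\Xi\le1$, the terms of order three and higher therefore sum to at most $U_0(20\delta\eta\Xi)^3$ in modulus.

Now replace the zero likelihood values by $\eta^3$. Correcting the errors at the ends of the blocks keeps a configuration inside the ball. Hence this replacement multiplies $U_\sigma$ by a factor between $1$ and $(1+4\eta^3)^n$.

By (22), we can choose a power of two $\eta$, with $\ln(1/\eta)=O(\ln W+\delta\ln n)$, for which the preceding smallness conditions hold and
$$\Big|U_\sigma-U_*+\eta^2\Big|\sum_j\sigma_jv_j\Big|^2\Big|\le\frac{\eta^2}4,\qquad U_\sigma\le3U_0 .$$
Here $U_*$ does not depend on $\sigma$.

Let $\varepsilon\le\eta^2/(10U_0)$, and suppose that (18) is solvable. A solution has $U_\sigma\ge U_*-\eta^2/4$, whereas a non-solution has $U_\sigma\le U_*-3\eta^2/4$. By Lemma 2.1, any vector that is optimal within a factor $1-\varepsilon$ can be made admissible without loss. It then has
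$$U_\sigma\ge U_*-\eta^2/4-3\varepsilon U_0>U_*-3\eta^2/4 ,$$
so it solves (18). Thus such a vector decides satisfiability.

*5) Conclusion.* For $K=1$ we have $\delta_o=3$ and a reduction in polynomial time. This proves (a).

For (b), take $K=\lceil\sqrt{s/\ln s}\,\rceil$. Then $\ln W+\delta\ln n=O(\sqrt{s\ln s})$, so we may choose $\varepsilon$ with $\lambda$ of exact order $\sqrt{s\ln s}$. The input length is polynomial in $s$, and $\lambda^2/\ln\lambda=O(s)$. An algorithm as in (b) would solve 3-SAT in time $2^{o(s)}$, contrary to ETH. ■
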